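\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\LZ{\mathrm{LZ}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Power of Rank Tests Built from Real Data Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homogeneity test of Ryabko and Schmidhuber sorts two samples together and compresses the resulting word of labels. They proved it valid against all alternatives for an ideal, incomputable compressor and comparable sample sizes, and conjectured the same for the Lempel--Ziv code and for the code of the measure $R$. We prove the conjecture and find its exact range. Let $n$ be the total sample size and $k$ the size of the smaller sample. Up to constant factors, the least Kolmogorov distance that is always detected is $\log(n/k)/\sqrt{\log n}$ for LZ78 and $(n\log n/k^2)^{1/4}$ for $R$. Each test is valid against all alternatives if and only if its quantity tends to zero. For comparable sizes both tests attain, against every alternative, the best Type~II error exponent available to any test.

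For component independence, the same compressors give an exponentially small Type~II error against every alternative.
\end{abstract}

\section{Introduction}
This paper deals with two nonparametric testing problems. In homogeneity testing one observes two independent i.i.d.\ samples, of sizes $m$ and $k\le m$, and has to decide whether they have the same distribution. In component independence testing one observes a single i.i.d.\ sample of vectors and has to decide whether their components are independent. In both problems the distributions are arbitrary.

Data compressors were used to test hypotheses about stationary sources in \cite{ra}; see also \cite{rgs}. D.~Ryabko and Schmidhuber \cite{rs} obtained a rank test in this way. One sorts the $n=m+k$ observations, records which sample each came from, and rejects homogeneity if this binary word compresses well. Their main theorem states that the Type~II error tends to zero against every alternative, provided that $k$ and $m$ are of the same order and the compressor reaches Kolmogorov complexity. No such compressor is computable. The usual guarantees for real compressors concern stationary sources, and the word of labels is not stationary. The case of the Lempel--Ziv algorithm and of B.~Ryabko's measure $R$ \cite{r88} was therefore left as a conjecture. We know of no later work that settles it.

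More is known about tests designed for the purpose. On finite alphabets the best trade-off between the two error exponents was found by Gutman \cite{gut}. At a fixed significance level, kernel tests attain the best Type~II exponent on general spaces \cite{zhu}. H\'ajek \cite{haj} showed that passing to ranks costs nothing in Bahadur efficiency. Lh\'eritier and Cazals \cite{lc} test homogeneity by predicting the labels from the observations, and Ramdas \cite{ram} constructs predictors of this kind whose evidence grows at the optimal rate for every ratio of sample sizes. These results do not apply to a general-purpose compressor that sees only the word of labels.

Here we determine what such compressors achieve. For the 1978 Lempel--Ziv code \cite{lz} and the code of $R$, put
\begin{equation}\label{eq:delta}
\delta_{\LZ}=\frac{\log(n/k)}{\sqrt{\log n}},\qquad
\delta_R=\left(\frac{n\log n}{k^2}\right)^{1/4}.
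\end{equation}
Our main result, Theorem~\ref{th:main}, says that the test built from either code $\phi$ detects, uniformly, all pairs of distributions at Kolmogorov distance at least $C\delta_\phi$, and misses some pair at distance $c\min(1,\delta_\phi)$ or more. This holds for all sample sizes. Thus the LZ78 test is valid against all alternatives exactly when $\log(n/k)=o(\sqrt{\log n})$, and the test built from $R$ exactly when $k/\sqrt{n\log n}\to\infty$. The conjecture is the special case of a fixed alternative and $k$ of order $n$.

In that special case we get more than validity. Theorem~\ref{th:exp} shows that the test has the optimal Type~II exponent among all tests, at fixed and at exponentially small levels. It covers LZ78, LZ77, $R$ and the ideal codes. Theorem~\ref{th:ind} treats component independence for the same codes.

\section{Homogeneity testing}
Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_k$ be independent, with distributions $F_X$ and $F_Y$ on $\R^d$. The hypotheses are $H_0: F_X=F_Y$ and $H_1: F_X\ne F_Y$. If $d>1$, we first apply a fixed Borel injection $\tau:\R^d\to\R$ to all observations, in the manner of \cite{rs}. So we may take $d=1$. The Kolmogorov distance is
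$$\Delta=\sup_t|F_X(-\infty,t]-F_Y(-\infty,t]|.$$
Sort the pooled observations, breaking ties uniformly at random. Let $A=A_1\dots A_n$ have 0 in the places of the $X$'s and 1 in the places of the $Y$'s.

Logarithms are binary unless written $\ln$. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence, and $P_\rho$ for the law of i.i.d.\ bits equal to 1 with probability $\rho$. We name the samples so that $1\le k\le m$, and put
$$p=\frac kn,\quad q=1-p,\quad L=\log\frac1p,\quad \lambda=\log n,\quad N=\binom nk,\quad \beta=Np^kq^m.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n$ is large enough, and estimates are uniform in $k$. Standard bounds on binomial coefficients give
\begin{equation}\label{eq:N}
c/\sqrt n\le\beta\le1,\qquad kL\le\log N=nh(p)+\log\beta\le nh(p)\le3kL .
\end{equation}
A {\em code} is an injective map $\phi$ from binary words to binary words.

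\begin{definition}[The test $G_\phi$ of \cite{rs}]
At level $\alpha\in(0,1)$, the test $G_\phi$ rejects $H_0$ if and only if $|\phi(A)|\le\log(\alpha N)-1$.
\end{definition}

Under $H_0$ the word $A$ is uniform on $N$ words, and fewer than $\alpha N$ codewords are short enough to cause rejection. Hence the Type~I error is at most $\alpha$ for every code, as in \cite{rs}. Our threshold is one bit lower than the one there, because codewords of all smaller lengths have to be counted. The Type~II bounds below hold with either threshold.

\begin{definition}[The code $\phi_\LZ$]
A word is parsed from the left into phrases, each being the shortest prefix of the remainder that is not an earlier phrase. The last phrase may be incomplete. Phrase $i$ is encoded in $\lceil\log i\rceil+1$ bits, by a pointer to its longest proper prefix and by its last letter.
\end{definition}

Phrase $i$ has length at most $i$. So a word $a$ of length $n$ has $z\ge\sqrt n$ phrases, and
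\begin{equation}\label{eq:lz}
z(\lambda-1)/2\le\log z!+z\le|\phi_\LZ(a)|\le\log z!+2z .
\end{equation}

\begin{definition}[The code $\phi_R$]
For $j\ge0$, the {\em context} of a position $t>j$ is the word formed by the $j$ preceding letters, and $t$ is a {\em visit} to this context. The measure $K_j$ gives probability $1/2$ to each of the first $j$ letters. At a visit to a context that has had $r$ earlier visits, $r_1$ of them carrying a 1, it predicts 1 with probability $(r_1+\frac12)/(r+1)$. The measure $R$ is $\sum_{j\ge0}\omega_jK_j$, where $\omega_j=1/\log(j+2)-1/\log(j+3)$ \cite{r88,r08}. The code $\phi_R$ writes the length of the word in the Elias code, followed by the Shannon codeword for $R$.
\end{definition}

The length is included because a code must be injective on words of all lengths. We use only that, for $|a|=n$,
\begin{equation}\label{eq:R}
\lambda-\log R(a)\le|\phi_R(a)|\le C\lambda-\log R(a).
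\end{equation}
Let $\hat H_j(a)$ be the minimum of $-\log P(a_{j+1}\dots a_n\mid a_1\dots a_j)$ over Markov chains $P$ of order $j$. We recall from \cite{kt} that
\begin{equation}\label{eq:kt}
K_0(a)=\frac2\pi\int_0^{\pi/2}P_{\sin^2\psi}(a)\,d\psi,\qquad
-\log K_j(a)\le\hat H_j(a)+C2^j\lambda .
\end{equation}

We begin with the alternatives that are detected. Let $M=qF_X+pF_Y$, and replace each observation $x$ by $M(-\infty,x)+VM\{x\}$, with its own independent uniform $V\in[0,1]$. This preserves the law of $A$ and does not decrease $\Delta$. So in the next two propositions we may assume that $M$ is uniform on $[0,1]$ and that $|F_X[0,t_0]-F_Y[0,t_0]|\ge\Delta$ for some $t_0$.

The source of the compression is the following. A partition of the line into intervals cuts $A$ into pieces. If piece $i$ has length $n_i$ and contains $k_i$ ones, coding the pieces separately saves about
$$\Gamma=nh(p)-\sum_in_ih(k_i/n_i)=mD(\hat F_X\|\hat M)+kD(\hat F_Y\|\hat M)$$
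bits. Here $\hat F_X,\hat F_Y$ are the empirical distributions on the partition and $\hat M=q\hat F_X+p\hat F_Y$. If $\hat F_X$ and $\hat F_Y$ differ by $\hat\Delta$ on some cell, Pinsker's inequality gives
\begin{equation}\label{eq:gain}
\Gamma\ge2k(q\hat\Delta)^2\ge k\hat\Delta^2/2 .
\end{equation}
The Lempel--Ziv code obtains this saving without knowing the cuts. The next lemma is a form of Ziv's inequality; for a single fixed source, bounds of this order are in \cite{ls,sav,ky}.

\begin{lemma}\label{lem:ziv}
Let a word $a$ of length $n$, with $z$ phrases, be cut into pieces $a^1,\dots,a^b$, and let $\rho_1,\dots,\rho_b\in[\eta,1-\eta]$. Then
$$|\phi_\LZ(a)|\le-\sum_i\log P_{\rho_i}(a^i)+z\log(4b/\eta)+b\lambda .$$
\end{lemma}
\begin{proof}
For $0<x\le1$, the words $v$ with $P_{\rho_i}(v)\ge x$ are the internal nodes of a full binary tree. Each leaf has probability at least $\eta x$, so there are at most $1/(\eta x)$ such words. Discard the last phrase and the phrases that cross a cut. This leaves $z'\ge z-b$ distinct phrases. Give each its probability under the measure of its piece. By the count just made, the $l$th largest of these probabilities is at most $b/(\eta l)$. Therefore $\prod_iP_{\rho_i}(a^i)\le(b/\eta)^{z'}/z'!$. Now use $\log z!\le\log z'!+b\lambda$ and (\ref{eq:lz}).
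\end{proof}

\begin{proposition}[Alternatives detected by LZ78]\label{pr:lzup}
There is an absolute constant $C_0$ such that, for fixed $\alpha$ and large $n$, the Type~II error of $G_{\phi_\LZ}$ is at most $2e^{-k\Delta^2/8}=o(1)$ whenever $\Delta\ge C_0\delta_\LZ$.
\end{proposition}
\begin{proof}
Take $C_0\ge1$. Since $\Delta\le1$, we have $L\le\sqrt\lambda$ and $k=n^{1-o(1)}$. Lemma~\ref{lem:ziv} with $b=1$ and $\rho_1=\eta=p$ gives $z(\lambda-1)/2\le3kL+z(L+2)+\lambda$. Thus $z\le CkL/\lambda$.

Cut the line at $t_0$. By Hoeffding's inequality, $\hat\Delta\ge\Delta/2$ except with probability $2e^{-k\Delta^2/8}$. Apply the lemma with $b=2$, $\rho_i=(p+k_i/n_i)/2$ and $\eta=p/2$. Since $-\log P_\rho(a^i)$ is convex in $\rho$, the first term of the bound is at most $nh(p)-\Gamma/2$. By (\ref{eq:N}) and (\ref{eq:gain}),
$$|\phi_\LZ(A)|\le\log N-k\Delta^2/16+CkL^2/\lambda .$$
For large $C_0$ this is below the threshold.
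\end{proof}

The measure $R$ works differently. Under $H_1$ ones are adjacent more often than under $H_0$, and $K_1$ exploits this. The same effect underlies the runs test \cite{ww}. For equal sample sizes it was quantified in \cite{dkn}, where the reduction to a uniform $M$ is also used. We need an estimate for all sizes.

\begin{proposition}[Alternatives detected by $R$]\label{pr:rup}
There is an absolute constant $C_0$ such that, for fixed $\alpha$ and large $n$, the Type~II error of $G_{\phi_R}$ is at most $Cn/(k^2\Delta^4)=o(1)$ whenever $\Delta\ge C_0\delta_R$.
\end{proposition}
\begin{proof}
Put $\mu=k^2/n$, so that $\mu\Delta^4\ge C_0^4\lambda$. Let $\nu$ be the number of occurrences of $11$ in $A$. For $s<t$ write $f=F_X(s,t)$, $g=F_Y(s,t)$ and $x=mf+kg=n(t-s)$. Then
$$\E\nu=k(k-1)\iint_{s<t}(1-f)^m(1-g)^{k-2}\,dF_Y(s)\,dF_Y(t).$$
Since $1-y\ge e^{-y}(1-y^2)$ on $[0,1]$, the integrand is at least $e^{-x}(1-x^2/k)$. Also $k\,dF_Y\le n\,dt$, so $k\iint_{s<t}e^{-x}(1+x^2)\,dF_Y\,dF_Y\le3$. Hence
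\begin{equation}\label{eq:Q}
\E\nu\ge\mu Q(F_Y,F_Y)-3,\qquad Q(F,F'):=\frac n2\iint e^{-n|s-t|}dF(s)\,dF'(t).
\end{equation}
The form $Q$ is positive semidefinite. Put $\gamma=F_Y[0,t_0]-t_0$, so that $|\gamma|\ge\Delta/2$. Let $\Psi$ be the measure on $[0,1]$ with density $\psi=1+\gamma(1_{[0,t_0]}-t_0)$. Then $Q(\Psi,\Psi)\le\int\psi^2\le1+\gamma^2$. Convolution with $\frac n2e^{-n|t|}$ changes $\psi$ by $O(1/n)$ in $L^1$, and $F_Y$ has density at most $n/k$. So
$$Q(F_Y,\Psi)\ge\int\psi\,dF_Y-C/k=1+\gamma^2-C/k .$$
From $Q(F_Y,F_Y)\ge2Q(F_Y,\Psi)-Q(\Psi,\Psi)$ we obtain
$$\E\nu\ge\mu(1+\Delta^2/4)-C\ge\mu(1+\Delta^2/5).$$

By the Efron--Stein inequality \cite{blm}, $\operatorname{Var}\nu\le\sum_i\E(\nu-\nu^{(i)})^2$, where $\nu^{(i)}$ is the count after observation $i$ is deleted. A deletion changes $\nu$ by at most one. It does so only if it removes a 1 adjacent to another 1, or the middle of a word $101$. The expected number of words $101$ is at most
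$$k^2\iint_{s<t}xe^{3-x}dF_Y\,dF_Y\le Ck^2\iint e^{-n|s-t|/2}dF_Y\,dF_Y\le C\mu Q(F_Y,F_Y).$$
The last step holds because the Fourier transform of $e^{-|x|/2}$ is at most twice that of $e^{-|x|}$. With (\ref{eq:Q}) this gives $\operatorname{Var}\nu\le C\E\nu$. By Chebyshev's inequality, $\nu\ge\mu(1+\Delta^2/8)$ except with probability $C/(\mu\Delta^4)$.

Finally, $\hat H_1(A)\le nh(p)-(n-1)\hat I$, where $\hat I$ is the empirical mutual information of consecutive letters. Bound this divergence below by the sum of squared differences of square roots, and keep only the term of $11$. As $k^2/(n-1)\le\mu+1$, we get
$$(n-1)\hat I\ge\big(\sqrt\nu-\sqrt{\mu+1}\big)^2\ge c\mu\Delta^4 .$$
By (\ref{eq:N}), (\ref{eq:R}) and (\ref{eq:kt}), $|\phi_R(A)|\le\log N-c\mu\Delta^4+C\lambda$. For large $C_0$ this is below the threshold.
\end{proof}

Next we show that neither proposition can be improved. One family of alternatives serves for both codes.

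\begin{definition}[The alternative $\theta$]
For $0<\theta\le1/2$, let $F_X$ be uniform on $[0,1]$, and let $F_Y$ have density $1+\theta$ on $[0,\frac12]$ and $1-\theta$ on $(\frac12,1]$. Here $\Delta=\theta/2$. (For $d>1$, take any atomless $F_X$ and split at a median of $\tau$.)
\end{definition}

It is convenient to make the letters independent. Put $p_\pm=p(1\pm\theta)/(1\pm p\theta)$, so that
$$p/2\le p(1-\theta)\le p_-\le p\le p_+\le p(1+\theta)\le3/4 .$$
Under the law $P^*$, first draw $n_1$ from the binomial distribution with parameters $n$ and $(1+p\theta)/2$. Then draw $A_1,A_2,\dots$ independently, with $A_t=1$ having probability $p_t=p_+$ for $t\le n_1$ and $p_t=p_-$ for $t>n_1$. The first $n$ letters are the sorted labels of $n$ independent observations, each of which is a $Y$ with probability $p$. So the law of $A$ under the alternative $\theta$ is $P^*$ conditioned on there being $k$ ones, an event of probability $\beta\ge c/\sqrt n$. We call an event {\em negligible} if its $P^*$-probability is $O(1/n)$. Its true probability is then $O(n^{-1/2})$.

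The weakness of the Lempel--Ziv code is that it pays about $\log i$ bits for phrase $i$, however little information the phrase carries. When ones are rare, information arrives in jumps of about $L$ bits and seldom comes close to $\log i$. Renewal arguments of this kind are known for variable-to-fixed codes and a fixed source \cite{sg,jan}. Here $p$ may tend to zero, and the jumps may line up with the level $\log i$. We avoid this by averaging over $\theta$.

\begin{lemma}\label{lem:level}
Let $L$ and $s:=\lambda/L$ exceed a suitable absolute constant. Let $T\in[\lambda/3,\lambda]$, $0<\delta\le1/4$ and $1\le b\le L$. Draw $\theta$ uniformly from $[\delta,2\delta]$, and then $x_1,x_2,\dots$ from $P_{p_-}$. The probability that $-\log P_{p_-}(x_1\dots x_t)\in[T-b,T+b]$ for some $t$ is at most $Cb/w$, where $w=\min(L,s\delta)$.
\end{lemma}
\begin{proof}
Put $\ell=-\log p_-\in[L,L+1]$ and $\zeta=-\log(1-p_-)\le2^{1-L}$. The derivative of $\ell$ in $\theta$ lies between two positive absolute constants. Let $E_1,E_2,\dots$ be independent of each other and of $\theta$, with $P(E_i>x)=2^{-x}$. The successive runs of zeros can be realized with lengths $\lfloor E_i/\zeta\rfloor$. The information at the $r$th one is
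$$S_r=r\ell+\zeta\sum_{i\le r}\lfloor E_i/\zeta\rfloor ,$$
and until the next one it stays in $[S_r,S_r+E_{r+1}]$. So our event requires
\begin{equation}\label{eq:hit}
T-b-E_{r+1}\le S_r\le T+b
\end{equation}
for some $r\ge0$, and then $r\le2s$. If $r\le r_0:=\lfloor s/20\rfloor$, then (\ref{eq:hit}) implies $E_1+\dots+E_{r_0+1}\ge\lambda/10$. By Markov's inequality this has probability at most $C/L$. For the other $r$, note that $E_{r+1}$ is independent of $S_r$ and has bounded mean. It therefore suffices to prove that, for every $x$,
\begin{equation}\label{eq:ren}
\sum_{r_0<r\le2s}P(S_r\in[x,x+1])\le C/w .
\end{equation}

Suppose first that $s\ge L^2$. Fix $\theta$ and all $E_i$ with $i>r_0$. The sum becomes the probability that $S_{r_0}$ lies in a union of unit intervals separated by gaps of length at least $L-1$. Each variable $\zeta\lfloor E_i/\zeta\rfloor$ gives mass at most $3/4$ to every unit interval. By the Kolmogorov--Rogozin inequality \cite{pet}, a sum of $r_0$ independent variables with this property gives mass at most $C/\sqrt{r_0}\le C/L$ to every unit interval. Use this for the interval containing a mode of $S_{r_0}$, if there is one, and for the nearest interval on each side. The law of $S_{r_0}$ is negative binomial on a lattice of span $\zeta\le1$, hence unimodal. So each remaining interval has at most $2/(L-2)$ times the mass of the adjacent gap on the side of the mode. These gaps are disjoint, and (\ref{eq:ren}) follows.

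Now suppose that $s<L^2$. Then $2s\zeta\le1$, so $S_r$ is within 1 of $f_r(\theta)=r\ell+E_1+\dots+E_r$. Fix all $E_i$. For $r_0<r\le2s$ we have $cs\le f_r'\le Cs$, so each term of (\ref{eq:ren}) is at most $C/(s\delta)$. Since $f_{r+1}-f_r\ge L$, at most $C(1+s\delta/L)$ terms are nonzero. This gives (\ref{eq:ren}) again.
\end{proof}

We shall use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

\begin{proposition}[Alternatives missed by LZ78]\label{pr:lzlow}
There is an absolute constant $\kappa>0$ with the following property. If $0<\delta\le\kappa\min(1,\delta_\LZ)$, then for all $\theta$ in a subset of $[\delta,2\delta]$ of measure at least $\delta/2$, the test $G_{\phi_\LZ}$ rejects under the alternative $\theta$ with probability $O(n^{-1/2})$.
\end{proposition}
\begin{proof}
Work under $P^*$ given $n_1$, and parse the infinite sequence. Let $I_i$ be minus the logarithm of the conditional probability of phrase $i$ given the earlier phrases, and put $\xi_i=I_i-\log(i+1)$. Given the past, phrase $i$ has exactly $i+1$ possible values, the leaves of the current parsing tree. Hence $2^{\xi_i}$ has conditional mean 1. Also, the likelihood ratio $P^*(A\mid n_1)/P_p(A)$ has mean at most $(1+2p\theta^2)^n\le2^{12k\delta^2}$. So outside a negligible event,
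\begin{equation}\label{eq:good}
\sup_l\sum_{i\le l}\xi_i\le\lambda,\qquad\max_{i\le n}\xi_i\le2\lambda,\qquad
\frac{P^*(A\mid n_1)}{P_p(A)}\le n2^{12k\delta^2}.
\end{equation}

Suppose that (\ref{eq:good}) holds, that $A$ has $k$ ones and $z$ phrases, and that the test rejects. The first $z$ phrases of the infinite sequence cover $A$, so
\begin{equation}\label{eq:info}
\sum_{i\le z}I_i\ge\log N-12k\delta^2-\lambda .
\end{equation}
Rejection and (\ref{eq:lz}) give $\log N\ge\sum_{i\le z}\log(i+1)+z-\log(z+1)$. Since $z\ge\sqrt n$, it follows that
\begin{equation}\label{eq:budget}
z/2-\sum_{i\le z}\xi_i\le12k\delta^2 .
\end{equation}
Put $s=\lambda/L$ and $z_0=k/s$. For small $\kappa$ we have
$$z_0/2\le z\le7z_0,\qquad z\le25k\delta^2 .$$
The first inequality comes from (\ref{eq:info}), (\ref{eq:good}) and $\log N\ge kL$. The second comes from (\ref{eq:lz}) and $\log N\le3kL$, and the third from (\ref{eq:budget}) and (\ref{eq:good}).

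The proof is therefore finished, for all $\theta$, unless $z_0\ge\sqrt n/7$ and $s\delta^2\ge1/50$. Assume both. Since $\delta\le\kappa$ and $\delta^2\le\kappa^2L/s$, we get $w=\min(L,s\delta)\ge1/(50\kappa)$. So for small $\kappa$ Lemma~\ref{lem:level} applies with $T=\log z_0$. Put $b=\gamma w$, where $\gamma\le1/2$ is an absolute constant so small that the lemma bounds the probability of hitting $[T-2b,T+2b]$ by $1/20$. For at least half of the values of $\theta$, this probability given $\theta$ is at most $1/10$. Fix such a $\theta$. For small $\kappa$ we also have $b\ge10$.

Call phrase $i$ {\em late} if it starts after position $n_1$ and $z_0/32\le i\le7z_0$. This is decided by the earlier phrases. For a late phrase $|\log(i+1)-T|\le5$, so $|\xi_i|\le b$ has conditional probability at most $1/10$. Separating the cases $\xi_i<-b$, $|\xi_i|\le b$ and $\xi_i>b$, we find
$$\E(2^{\xi_i/b}\mid\text{past})\le\tfrac12+\tfrac2{10}+2^{1-b}\,\E(2^{\xi_i}\mid\text{past})<2^{-1/3}.$$
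For the other phrases this expectation is at most 1, by Jensen's inequality. By Ville's inequality, outside a negligible event,
\begin{equation}\label{eq:late}
\sum_{i\le z}\xi_i\le b\big(\lambda-\tfrac13\#\{i\le z:\ i\text{ is late}\}\big).
\end{equation}

The number of ones in positions $n_1+1,\dots,n$ is binomial with mean $k(1-\theta)/2$, and $k\ge z_0\ge\sqrt n/7$. So it is at least $k/4$ outside a negligible event. Each of these ones contributes at least $L$ to some $I_i$, while $I_i\le4\lambda$ by (\ref{eq:good}). They are thus spread over at least $z_0/16$ of the first $z$ phrases, and at least $z_0/16-z_0/32-1\ge z_0/40$ of those are late. Now (\ref{eq:budget}) and (\ref{eq:late}) give $bz_0/150\le12k\delta^2$. But
$$bz_0=\gamma k\min(L/s,\delta)\ge\gamma k\delta^2/\kappa ,$$
a contradiction for $\kappa<\gamma/1800$. So rejection with $k$ ones is a negligible event.
\end{proof}

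For $R$ we must rule out all orders $j$ at once. The idea is that learning what follows a context costs about the logarithm of its number of visits. A context repays this only if it occurs much more often before position $n_1$ than after it, or the other way round. We work with square roots of likelihood ratios, a standard device in minimum description length theory \cite{bc}.

\begin{proposition}[Alternatives missed by $R$]\label{pr:rlow}
There is an absolute constant $\kappa>0$ such that, if $0<\theta\le2\kappa\min(1,\delta_R)$, the test $G_{\phi_R}$ rejects under the alternative $\theta$ with probability $O(n^{-1/8})$.
\end{proposition}
\begin{proof}
Take $\kappa\le1/4$; the constants below do not depend on $\kappa$. Put $\epsilon=p\theta^2$ and $\sigma=\epsilon\sqrt{n\lambda}$. Then
$$\epsilon\le4\kappa^2\sqrt{\lambda/n},\qquad n\epsilon^2\le\sigma\le4\kappa^2\lambda,$$
and $\sigma=o(1)$ if $k\le n^{1/3}$. Work under $P^*$ given $n_1$. Outside a negligible event $|n_1-n(1+p\theta)/2|\le\sqrt{n\lambda}$, and we assume this. For a set $T$ of positions put
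$$d(T)=\sum_{t\in T}(p_t-p),\qquad g(T)=\frac{d(T)^2}{p|T|}\le\epsilon|T|,\qquad g(\emptyset)=0 .$$
Regard $g$ as a function of two real variables, the numbers of positions up to $n_1$ and after $n_1$. Its partial derivatives are at most $3\epsilon$ in absolute value. For a context $v$ of any length, let $n_v$ be its number of visits in $A$, and $g_v$ the value of $g$ on the set of these visits.

{\em Step 1: no context is very informative.}
Put $u_v=\min(j,1/p)$ if $v=0^j$ with $j\ge1$, and $u_v=1$ otherwise. We show that outside a negligible event, for all $v$,
\begin{equation}\label{eq:count}
n_v^\pm=\tfrac n2(1\pm p\theta)P_{p_\pm}(v)+O(u_v\sqrt{n\lambda}),\qquad g_v\le C\sigma u_v .
\end{equation}
Here $n_v^+$ and $n_v^-$ count the visits up to $n_1$ and after $n_1$.

Each letter has probability at most $1-p/2$, and a 1 has probability at most $2p$. Given $A_1,\dots,A_t$, the expected number of occurrences of $v$ covering position $t$ is $O(u_v)$. For $v=0^j$ it is at most $\sum_{r<j}(1-p/2)^r$. If $v$ contains a 1, at most one such occurrence has its last 1 at or before $t$, and the others contribute at most $\sum_{r\ge1}2p(1-p/2)^{r-1}=4$.

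Consequently the Doob martingale of $n_v^\pm$ has increments $O(u_v)$. The same bound handles the occurrences covering $n_1$, and $|v|P_{p_\pm}(v)=O(u_v)$. So $\E n_v^\pm$ satisfies the first formula in (\ref{eq:count}). By Azuma's inequality, $n_v^\pm$ satisfies it too, except with probability $n^{-7}$ for each $v$.

Call $v$ rare if $\max_\pm P_{p_\pm}(v)<n^{-4}$. Take a union bound over the $O(n^5)$ words of length at most $n$ that have no rare proper suffix. Any other $v$ has a shortest rare suffix $v'$, which is among those words, and $n_v\le n_{v'}$. If $v'$ contains a 1, then $n_{v'}=O(\sqrt{n\lambda})$. Otherwise $v'$ is the shortest rare run of zeros, which occurs in $A$ with probability at most $n^{-3}$. This proves the first formula for all $v$.

Substituting it into $g$, and using $p_\pm-p=\pm pq\theta/(1\pm p\theta)$, we get
$$g_v\le C\epsilon n\Big(\sqrt{P_{p_+}(v)}-\sqrt{P_{p_-}(v)}\Big)^2+C\sigma u_v .$$
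Let $v$ have $s$ ones and $r$ zeros. By the mean value theorem, the square is at most
$$C\theta^2(s+rp)^2(3p/2)^se^{-rp/2}.$$
For $s\ge1$ this is at most $C\epsilon$, because $3p/2\le3/4$. For $s=0$ it is at most $C\epsilon\min(r,1/p)$. As $n\epsilon^2\le\sigma$, (\ref{eq:count}) follows.

{\em Step 2: every repeated context has a cost.}
For $\rho\in(0,1)$ put
\begin{gather*}
H(\rho)=1-\sqrt{\rho p}-\sqrt{(1-\rho)q},\qquad B(\rho)=\sqrt{\rho/p}-\sqrt{(1-\rho)/q},\\
e_t(\rho)=H(\rho)-(p_t-p)B(\rho),\qquad y_t(\rho)=e^{e_t(\rho)}\sqrt{P_\rho(A_t)/P_p(A_t)} .
\end{gather*}
The last square root has mean $1-e_t(\rho)$, so $\E y_t(\rho)\le1$. The Cauchy--Schwarz inequality gives $B^2\le2H/(pq)\le4H/p$. Hence
\begin{equation}\label{eq:e}
\sum_{t\in T}e_t(\rho)\ge|T|H(\rho)/2-2g(T),\qquad e_t(\rho)\ge H(\rho)/2-2\epsilon .
\end{equation}

Fix $j\le n$, and let $\rho_t$ be the probability of 1 predicted by $K_j$ at position $t$. Write $p=\sin^2\psi_0$, and let $w$ be the probability density on $[0,\pi/2]$ proportional to $|\psi-\psi_0|^{-3/4}$. For a context $v$ of length $j$, let $T_v$ be the set of its visits other than the first. Put
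$$U_v=\prod_{t\in T_v}y_t(\rho_t),\qquad V_v=\int\prod_{t\in T_v}y_t(\sin^2\psi)\,w(\psi)\,d\psi ,$$
$$M_j=\prod_{t\le n,\ t\notin\bigcup_vT_v}y_t(1/2)\ \prod_v\big((1-\eta)U_v+\eta V_v\big),$$
where the constant $\eta\in(0,1)$ is chosen below. Reveal the letters one at a time. Each letter updates just one factor, selected by the past, and does not increase it in conditional expectation. Therefore $\E M_j\le1$.

Let $S$ consist of the first $j$ positions and the visits to contexts with $n_v=1$. Suppose $n_v\ge2$. Let $t_1$ be the first visit to $v$, let $x$ be the word read along $T_v$, and put
$$W_v=e^{-e_{t_1}(1/2)}\prod_{t\in T_v}\sqrt{P_{\rho_t}(A_t)/P_p(A_t)} .$$
Since $\rho_t=1/2$ outside $\bigcup_vT_v$, we have the identity
\begin{equation}\label{eq:id}
\sqrt{\frac{K_j(A)}{P_p(A)}}=M_j\exp\Big(-\sum_{t\in S}e_t(1/2)\Big)\prod_{n_v\ge2}\frac{W_v}{(1-\eta)U_v+\eta V_v}.
\end{equation}

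We bound $W_v$ in two ways. The first prediction in context $v$ is $1/2$, and the second is $1/4$ or $3/4$. One of them differs from $p$ by at least $1/8$. So (\ref{eq:e}) gives, with an absolute $c_0>0$,
\begin{equation}\label{eq:W1}
W_v\le U_v\exp(-c_0+2\epsilon n_v).
\end{equation}
For the second bound put $r=n_v-1$ and $f(\psi)=\sqrt{P_{\sin^2\psi}(x)}$. Stirling's formula for the beta integral gives $\int f\ge cr^{-1/2}\max f$. Hence $\sqrt{K_0(x)}\le Cr^{1/4}\int f$ by (\ref{eq:kt}). The probability that $K_j$ assigns to the letters along $T_v$ is $2K_0(A_{t_1}x)\le2K_0(x)$. Thus $W_v\le Cr^{1/4}\int f/f(\psi_0)$. On the other hand,
$$H(\sin^2\psi)=1-\cos(\psi-\psi_0)\ge(\psi-\psi_0)^2/3,$$
so $w(\psi)e^{rH(\sin^2\psi)/2}\ge cr^{3/8}$. By (\ref{eq:e}), $V_v\ge cr^{3/8}e^{-2g(T_v)}\int f/f(\psi_0)$. Since $g(T_v)\le g_v+3\epsilon$,
\begin{equation}\label{eq:W2}
W_v\le CV_v\,n_v^{-1/8}e^{2g_v}.
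\end{equation}

Choose $\eta$ so that $1-\eta=e^{-c_0/2}$, and consider the fraction belonging to $v$ in (\ref{eq:id}). If $n_v\le n^{1/3}$, then $g_v\le\epsilon n_v=o(1)$. By (\ref{eq:W1}) and (\ref{eq:W2}) the fraction is at most $\min(e^{-c_0/4},Cn_v^{-1/8})\le n_v^{-c_1}$, for an absolute $c_1\in(0,1/16]$. If $n_v>n^{1/3}$ and $u_v\le4$, then $g_v\le C\kappa^2\lambda$ by Step~1, and (\ref{eq:W2}) gives the same bound for small $\kappa$. The only remaining case is $v=0^j$ with $p<1/4$, where an extra factor $e^{C\sigma u_v}$ appears. Put $u=\min(j,1/p)$ if $p<1/4$, and $u=0$ otherwise. We have shown that
\begin{gather*}
\sqrt{K_j(A)/P_p(A)}\le M_je^{-\Xi_j},\\
\Xi_j:=\sum_{t\in S}e_t(1/2)+c_1\sum_{n_v\ge2}\ln n_v-C\sigma u .
\end{gather*}

{\em Step 3: if $p<1/4$, then $\Xi_j\ge cj$.}
Here $e_t(1/2)\ge c$ by (\ref{eq:e}), so
$$\Xi_j\ge cj+c\sum_v\ln(1+n_v)-C\sigma u .$$
If $k\le n^{1/3}$ or $j\ge u\lambda$, the last term is absorbed by half of the first, for small $\kappa$. Otherwise $k>n^{1/3}$ and $j<\lambda/p=o(n)$. Cut the second half of $A$ into at least $ck$ blocks of length $3\lceil1/p\rceil$. Independently and with probability at least $c$, a block has a 1 in its first third and only zeros in the other two thirds. Outside a negligible event, which does not depend on $j$, at least $n^{1/4}$ blocks are of this kind. Then for each integer $0\le i<u$, the contexts ending in $10^i$ have at least $n^{1/4}$ visits in total. These classes of contexts are disjoint, and $\ln(1+x)$ is subadditive. So $\sum_v\ln(1+n_v)\ge\frac14u\ln n$, which absorbs the last term for small $\kappa$.

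{\em Step 4: if $p\ge1/4$, then $\Xi_j\ge-8\sigma$.}
If $H(1/2)\ge4\epsilon$, then every $e_t(1/2)$ is nonnegative and the claim is clear. Otherwise $|B(1/2)|\le4\theta$ and $p_\pm=1/2+O(\sqrt\epsilon)$. The assumption on $n_1$ gives $|d(\{1,\dots,n\})|\le2p\theta\sqrt{n\lambda}$. Hence
$$\sum_{t\in S}e_t(1/2)\ge-4\theta|d(S)|\ge-4\epsilon\min\Big(|S|,\ 2\sqrt{n\lambda}+\sum_{n_v\ge2}n_v\Big).$$
If $2^j\le\sqrt n$, then $|S|\le j+2^j\le2\sqrt n$, and the claim follows. If $2^j>\sqrt n$, all contexts have $P_{p_\pm}(v)=O(n^{-1/2})$, so $\epsilon n_v\le C\sigma$ by (\ref{eq:count}). Treating $n_v\le n^{1/3}$ and $n_v>n^{1/3}$ separately, we get $4\epsilon n_v\le c_1\ln n_v$ whenever $n_v\ge2$, for small $\kappa$. The claim follows again.

{\em Step 5: summing over the orders.}
We have $K_j(A)=K_n(A)$ for $j\ge n$, so $R(A)\le\max_{j\le n}K_j(A)$. If $p\ge1/4$, some word of length $j_0$ occurs twice in $A$ with probability at most $n^2(7/8)^{j_0}$. For a suitable $j_0=O(\lambda)$ this event is negligible, and outside it $K_j(A)=2^{-n}$ for all $j\ge j_0$. So outside a negligible event $\sqrt{R(A)/P_p(A)}\le\Theta$, where
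$$\Theta=\sum_{j\le n}e^{-cj}M_j\ \text{ if }p<1/4,\qquad\Theta=e^{8\sigma}\sum_{j\le j_0}M_j\ \text{ if }p\ge1/4 .$$
For small $\kappa$, $\E\Theta=O(n^{1/8})$ in both cases. If $A$ has $k$ ones and the test rejects, (\ref{eq:R}) gives $R(A)\ge n/N=nP_p(A)/\beta$, so $\Theta\ge\sqrt{n/\beta}$. Apply Markov's inequality and divide by $\beta$. The probability of rejection under the alternative $\theta$ is at most
$$Cn^{1/8}/\sqrt{n\beta}+O(n^{-1/2})=O(n^{-1/8}).$$
\end{proof}

Together, Propositions \ref{pr:lzup}--\ref{pr:rlow} give our main result.

\begin{theorem}\label{th:main}
Let $\phi$ be $\phi_\LZ$ or $\phi_R$, let $\delta_\phi$ be given by (\ref{eq:delta}), and fix $\alpha\in(0,1)$. The Type~I error of $G_\phi$ is at most $\alpha$. There are absolute constants $c,C>0$ such that, for every sequence of sample sizes with $n\to\infty$ and $1\le k\le n/2$:
\begin{enumerate}
\item[(i)] the Type~II error tends to 0 uniformly over all alternatives with $\Delta\ge C\delta_\phi$;
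\item[(ii)] the Type~II error tends to 1 along some sequence of alternatives with $\Delta\ge c\min(1,\delta_\phi)$;
\item[(iii)] the Type~II error tends to 0 against every fixed alternative if and only if $\delta_\phi\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Only the necessity in (iii) remains. Suppose $\min(1,\delta_\phi)\ge\delta_0>0$ along a subsequence, and put $\delta=\kappa\delta_0$. By Propositions \ref{pr:lzlow} and~\ref{pr:rlow}, the power averaged over $\theta\in[\delta,2\delta]$ is at most $1/2+o(1)$ along this subsequence. The alternative $\theta$ does not depend on the sample sizes. By dominated convergence, the power cannot tend to 1 for every $\theta$.
\end{proof}

\begin{remark}
An ideal code, in the sense of \cite{rs}, has length at most the Kolmogorov complexity plus a constant. It can describe the cut at $t_0$ and then the two pieces, in $nh(p)-\Gamma+O(\lambda)$ bits. By (\ref{eq:gain}) it detects all $\Delta\ge C\sqrt{\lambda/k}$, which is within a factor $O(\sqrt\lambda)$ of the Kolmogorov--Smirnov test. So by (ii) both real codes are strictly weaker than these two tests against close alternatives.
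\end{remark}

Against a fixed alternative, and for comparable sample sizes, this weakness does not affect the error exponent. We prove this for a wider class of codes.

\begin{definition}[Coarsely optimal codes \cite{km}]
A code $\phi$ is {\em coarsely optimal} if for every $j$ we have $|\phi(a)|\le\hat H_j(a)+o(n)$, uniformly over words $a$ of length $n$.
\end{definition}

The code $\phi_R$ is coarsely optimal by (\ref{eq:kt}). So are LZ78 and LZ77 with unbounded window \cite{km}. An ideal code is at most a constant longer than $\phi_\LZ$, so it is coarsely optimal too.

\begin{lemma}\label{lem:coarse}
Let $\phi$ be coarsely optimal and let $b$ be fixed. Uniformly over words $a$ of length $n$ and cuts of $a$ into at most $b$ pieces, of lengths $n_i$ and with $k_i$ ones,
$$|\phi(a)|\le\sum_in_ih(k_i/n_i)+o(n).$$
\end{lemma}
\begin{proof}
Close $a$ into a cycle, and let $W$ be the block of $j+1$ letters starting at a uniformly chosen position. Then $\hat H_j(a)/n$ is at most the conditional entropy of the last letter of $W$ given the others. By shift invariance this is at most $1/(j+1)$ times the entropy of $W$. Given that $W$ starts in piece $i$, each of its letters is 1 with probability within $j/n_i$ of $k_i/n_i$. So for fixed $j$,
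$$\frac{\hat H_j(a)}n\le\frac{\log b}{j+1}+\sum_i\frac{n_i}nh(k_i/n_i)+o(1)$$
uniformly. Since $j$ is arbitrary, the lemma follows.
\end{proof}

Let $k/n\to p_0>0$ and $q_0=1-p_0$. For a pair of distributions $(F,F')$, with $\bar F=q_0F+p_0F'$, put
\begin{gather*}
J(F,F')=q_0D(F\|\bar F)+p_0D(F'\|\bar F),\\
\Lambda(F,F')=q_0D(F\|F_X)+p_0D(F'\|F_Y),\\
\mathcal E(r)=\inf\{\Lambda(F,F'):\ J(F,F')\le r\}.
\end{gather*}
On a finite alphabet $\mathcal E$ is Gutman's exponent \cite{gut}, and $\mathcal E(0)$ is the exponent of \cite{zhu}. Given Lemma~\ref{lem:coarse}, the next proof follows the classical pattern of refining partitions and change of measure; compare \cite{tus}.

\begin{theorem}\label{th:exp}
Let $\phi$ be coarsely optimal and $k/n\to p_0>0$. Let the levels $\alpha_n$ be bounded away from 1, with $-\frac1n\log\alpha_n\to r\in[0,h(p_0))$. Then for every pair $(F_X,F_Y)$,
$$-\tfrac1n\log P(G_\phi\text{ accepts})\to\mathcal E(r),$$
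and $\mathcal E(r)>0$ whenever $r<J(F_X,F_Y)$. For any tests of levels $\alpha_n$, based on ranks or not, the upper limit of the corresponding quantity is at most $\mathcal E(r)$.
\end{theorem}
\begin{proof}
Fix a partition $\Pi$ of the line into finitely many intervals, and let $\mathcal E_\Pi(r)\le\mathcal E(r)$ be the exponent for the induced finite distributions. By Lemma~\ref{lem:coarse} and (\ref{eq:N}), acceptance implies $\Gamma\le nr+o(n)$, that is, $J(\hat F_X,\hat F_Y)\le r+o(1)$. There are polynomially many pairs of empirical distributions on $\Pi$, and each has probability at most $2^{-mD(\hat F_X\|F_X)-kD(\hat F_Y\|F_Y)}$, with divergences taken on $\Pi$. By compactness and lower semicontinuity, the lower limit in question is at least $\mathcal E_\Pi(r)$.

Take refining partitions $\Pi_i$ that generate the Borel sets, and suppose that $\mathcal E^*=\sup_i\mathcal E_{\Pi_i}(r)$ is finite. Extend a minimizing pair for $\Pi_i$ to the line, proportionally to $F_X$ and $F_Y$ within each cell. These pairs have $\Lambda\le\mathcal E^*$, so their densities are uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges on every Borel set to a pair $(F,F')$. On each $\Pi_i$ this pair has $J\le r$ and $\Lambda\le\mathcal E^*$, by data processing and lower semicontinuity. A divergence is the supremum of its values on the $\Pi_i$, so the same holds on the line. Thus $\mathcal E^*=\mathcal E(r)$. The infimum is attained when finite, so it vanishes only if $J(F_X,F_Y)\le r$.

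For the converse, take any tests of levels $\alpha_n$. Consider a pair with $\Lambda<\infty$ and either $F=F'$ or $J<r$. Under this pair the probability of acceptance is bounded away from zero for large $n$. This is clear if $F=F'$. Otherwise the log-likelihood ratio against the null pair $(\bar F,\bar F)$ is $nJ+o(n)$ in probability, so rejection has probability at most $\alpha_n2^{nJ+o(n)}+o(1)\to0$. The log-likelihood ratio against $(F_X,F_Y)$ is $n\Lambda+o(n)$ in probability. Hence under $(F_X,F_Y)$ acceptance has probability at least $2^{-n\Lambda-o(n)}$.

If $F_X$ and $F_Y$ are mutually singular, then $\mathcal E(r)=\infty$ and no converse is needed. Otherwise some pair with $F=F'$ has $\Lambda<\infty$. Mixing with it, and using the convexity of $J$ and $\Lambda$, we see that the pairs just considered approach the infimum $\mathcal E(r)$.
\end{proof}

\section{Component independence testing}
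Let $Z_1,\dots,Z_n$ be i.i.d.\ with distribution $F_Z$, where $Z_i=(Z_i^1,\dots,Z_i^r)$ and $Z_i^j\in\R^{d_j}$. Let $F^\otimes$ be the product of the $r$ marginals of $F_Z$. The hypotheses are $H_0:F_Z=F^\otimes$ and $H_1:F_Z\ne F^\otimes$.

\begin{definition}[The test $I_\phi$ of \cite{rs}]
Put $k=\lfloor n/2\rfloor$ and $m=n-k$. Draw independent uniform permutations $\pi_1,\dots,\pi_r$ of $\{1,\dots,k\}$. The test $I_\phi$ applies $G_\phi$ to the samples $X_i=Z_i$, $i\le m$, and $Y_i=(Z^1_{m+\pi_1(i)},\dots,Z^r_{m+\pi_r(i)})$, $i\le k$.
\end{definition}

Under $H_1$ the $Y_i$ are dependent, so the theorems on homogeneity cannot simply be quoted. Lemma~\ref{lem:coarse}, however, holds for every individual word, and this is enough.

\begin{theorem}\label{th:ind}
Fix $\alpha\in(0,1)$. For every code $\phi$ the Type~I error of $I_\phi$ is at most $\alpha$. If $\phi$ is coarsely optimal, in particular if it is $\phi_\LZ$ or $\phi_R$, the Type~II error decreases exponentially in $n$ against every alternative.
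\end{theorem}
\begin{proof}
Under $H_0$ the permutations preserve the joint law. So all $X_i$ and $Y_i$ are i.i.d., and the Type~I bound for $G_\phi$ applies.

Under $H_1$ there is a set $T=\tau^{-1}(-\infty,t]$ with $|F_Z(T)-F^\otimes(T)|=4\delta>0$. Given the permutations, $Y_i$ has law $F^\otimes$ whenever $\pi_1(i),\dots,\pi_r(i)$ are distinct. Any other index is a fixed point of one of the uniform permutations $\pi_j^{-1}\pi_{j'}$, $j<j'$. A uniform permutation has $l$ or more fixed points with probability at most $1/l!$. So except with exponentially small probability, there are at most $\delta k$ such indices. The conditional mean of the frequency of $T$ among the $Y_i$ is then within $\delta$ of $F^\otimes(T)$.

Changing one $Z_i$ changes this frequency by at most $r/k$. By the bounded differences inequality \cite{blm}, it is within $\delta$ of its conditional mean except with probability $2e^{-2k\delta^2/r^2}$. The frequency of $T$ among the $X_i$ is within $\delta$ of $F_Z(T)$ except with probability $2e^{-2m\delta^2}$. Outside these events the two frequencies differ by at least $\delta$. Lemma~\ref{lem:coarse} and (\ref{eq:gain}) then give $|\phi(A)|\le\log N-k\delta^2/2+o(n)$, and the test rejects for large $n$.
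\end{proof}

\end{document}
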